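# The Spectrum of the Drag Hessian and the Stagnation Points of the Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Newton methods for drag minimization read the values of the Hessian symbol as eigenvalues, but this symbol degenerates at stagnation points. We determine the consequences for a smooth obstacle in planar Stokes flow whose wall shear has simple zeros. The Hessian has absolutely continuous spectrum $[0,\infty)$, and no shifted inverse gains any Sobolev regularity on $L^2$. The number of eigenvalues below $-\eta$ is $\frac{3}{2\pi}\sum_j|\cot\theta_j|\log(1/\eta)+O(1)$, where $\theta_j$ are the angles between the dividing streamlines and the wall. The same constant governs the number of negative eigenvalues on a mesh with $N$ nodes. For the shifted Hessian, every global smoother leaves a condition number of order at least $N$, whereas $J\le\log_2N$ explicit local smoothers achieve $O(N^{1/(2J)})$. For the circular cylinder, the exact Newton step converges under refinement to a measure with Dirac masses at the front and rear.

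## 1. Introduction

When all surface nodes of an obstacle serve as design variables, the drag gradient is usually smoothed before it is used as a search direction. One way to select the smoother is to imitate the symbol of the shape Hessian, as done for half-space geometries by Arian and Ta'asan [2] and Schmidt and Schulz [16].

Kusch, Schmidt and Gauger [9] carry this approach to curved obstacles in Stokes flow. They obtain a symbol $\beta_1+\beta_2\omega$ with variable coefficients, interpret its values as eigenvalues, and infer that the inverse Hessian smooths. They also observe that the symbol can vanish near the front and rear of the body and can become negative, which they remedy by a shift $\eta$. This raises the question studied here: *what is the actual spectrum of this Hessian, and how many negative eigenvalues does it have?*

The difficulty is that $\beta_2$ vanishes at every stagnation point, so the Hessian is not elliptic. Yang, Stadler, Moser and Ghattas [20] diagonalize the Hessian for flat channel walls, where the shear is constant. The stability theory of Dambrine and Lamboley [6] concerns coercive Hessians at critical shapes. We know of no spectral result for the drag Hessian in the presence of stagnation points.

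We show that one stagnation point suffices to fill $[0,\infty)$ with continuous spectrum. For normal displacements, the negative spectrum is finite exactly when all dividing streamlines meet the wall at right angles. Otherwise the eigenvalues accumulate geometrically at zero, as in the Efimov effect of the three-body problem [7]. Every non-circular ellipse at oblique incidence is an example.

The count rests on a reduction to a Robin condition with coefficient $1/x$. This singularity was introduced by Berry and Dennis [4] and analyzed in [10, 11, 19], and we borrow their separation of variables. In those works it produces non-unique self-adjoint extensions with eigenvalues tending to $-\infty$. The drag Hessian is instead essentially self-adjoint and bounded below, and the singularity acts at the edge of its continuous spectrum. Our preconditioner uses discrete interpolation norms [3] and resolvent sums for fractional powers [5].

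Section 2 derives the exact Hessian, and Sections 3 and 4 treat its spectrum before and after discretization. Section 5 compares local with global smoothing. Section 6 works out the ellipse and the cylinder.

## 2. The gradient and the exact Hessian

Let the obstacle $\Omega_o\subset\mathbb R^2$ be bounded by a smooth Jordan curve $\Gamma$ with counterclockwise arc length $s$, unit tangent $\mathbf t$, and unit normal $\mathbf n$ pointing into the fluid. The flow satisfies
$$-\mu\Delta\mathbf v+\nabla p=0,\qquad \nabla\cdot\mathbf v=0,\qquad \mathbf v=0\ \text{ on }\Gamma .$$
Because of the Stokes paradox, the far field has to be specified. Given a unit vector $\mathbf a$, we allow either standard choice.

- **(C)** The fluid fills a smooth bounded container, $\mathbf v=\mathbf a$ on its wall, and the cost $F$ is the drag.
- **(E)** The fluid fills the exterior and $\mathbf v=\frac1{4\pi\mu}\big(\mathbf a\log|\mathbf x|-(\mathbf a\cdot\mathbf x)\mathbf x/|\mathbf x|^2\big)+\mathbf w$ with $\mathbf w$ bounded. The force on the body is $\mathbf a$, and $F=-\mathbf a\cdot\mathbf w(\infty)$; compare [15].

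Write $\zeta=\partial_1v_2-\partial_2v_1$ for the vorticity and $\tau=\zeta|_\Gamma$ for the wall shear, so that $\partial_{\mathbf n}\mathbf v=\tau\mathbf t$. In both cases the shape gradient has density $df=\mu\tau^2$ [14, 15, 18]. Throughout we make the following assumption.

> The shear $\tau$ has $m\ge1$ zeros $s_1,\dots,s_m$, the *stagnation points*, and all are simple.

In case (E) zeros always exist, because $\zeta$ is harmonic and vanishes at infinity.

We displace the boundary by $\mathbf x\mapsto\mathbf x+\epsilon\alpha\mathbf V$, where $\mathbf V$ is a fixed smooth field with $\mathbf V\cdot\mathbf n=1$. The Hessian response $H\alpha$ is the derivative at $\epsilon=0$ of $df$, evaluated at the displaced point. The choice in [9] is $\mathbf V=\mathbf n$. Norms and scalar products are those of $L^2(\Gamma)$ unless stated otherwise, and $|D|$ is the Fourier multiplier $|\omega|$ on $\Gamma$.

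**Theorem 1.** *Let $\rho=\mathbf V\cdot\nabla\zeta|_\Gamma$. There is a real symmetric pseudo-differential operator $R$ of order zero such that*
$$H=4\mu A,\qquad A=\tau\,(|D|+R)\,\tau+\tfrac12\tau\rho. \tag{1}$$

*Proof.* For $\phi\in C^\infty(\Gamma)$, let $\mathbf w_\phi$ be the Stokes flow that equals $\phi\mathbf t$ on $\Gamma$ and vanishes on the container wall, or is bounded in case (E). Put $\Lambda\phi=-\operatorname{curl}\mathbf w_\phi|_\Gamma$. The shape derivative of $\mathbf v$ has boundary value $-\alpha\tau\mathbf t$ [18], so it equals $-\mathbf w_{\tau\alpha}$. The chain rule gives
$$H\alpha=2\mu\tau\big(\Lambda(\tau\alpha)+\rho\alpha\big). \tag{2}$$
By Green's formula, $\langle\Lambda\phi,\chi\rangle$ is the integral of $\operatorname{curl}\mathbf w_\phi\operatorname{curl}\mathbf w_\chi$ over the fluid. Hence $\Lambda$ is symmetric.

The stream function of $\mathbf w_\phi$ solves the elliptic boundary problem $\Delta^2\psi=0$ with $\psi=0$ and $\partial_{\mathbf n}\psi=\phi$ on $\Gamma$, and $\Lambda\phi=-\Delta\psi|_\Gamma$. Therefore $\Lambda$ is a classical pseudo-differential operator, whose principal symbol is given by the half-plane problem [8, §20.1]. There $\psi=ye^{-|\omega|y}e^{i\omega x}$, which gives $2|\omega|$. Set $R=\Lambda/2-|D|$. ∎

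The symbol corresponding to (1) is $\beta_1+\beta_2|\omega|$ with
$$\beta_1=2\mu\tau\rho,\qquad \beta_2=4\mu\tau^2,$$
up to the contribution of $\tau R\tau$. This $\beta_2$ has twice the modulus of the one in [9], whose purely exponential ansatz omits the factor $y$ in $\psi$.

The second derivative of $F$ along the displacement is $\langle H\alpha,\alpha\rangle+\mu\int\det(\mathbf V,\mathbf V')\tau^2\alpha^2\,ds$. The extra term can be absorbed in $R$, so Theorems 2–5 also hold for this version of the Hessian.

The constants that govern the negative spectrum are
$$g_j=\frac{\rho(s_j)}{2\tau'(s_j)},\qquad \gamma=\frac1\pi\sum_{j=1}^m|g_j|.$$
To interpret them, let $x=s-s_j$ and let $y$ be the distance from the wall. The stream function of $\mathbf v$ is
$$y^2\Big(\tfrac12\tau'(s_j)x+\tfrac16\partial_{\mathbf n}\zeta(s_j)y+O(x^2+y^2)\Big).$$
A dividing streamline therefore meets the wall along $\cos\theta_j\,\mathbf t+\sin\theta_j\,\mathbf n$, where $3\cot\theta_j=-\partial_{\mathbf n}\zeta/\tau'$. This is Oswatitsch's formula [13]. Consequently
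$$g_j=\tfrac12\big(\mathbf V\cdot\mathbf t-3\cot\theta_j\big),\qquad\text{and}\qquad \gamma=\frac3{2\pi}\sum_j|\cot\theta_j|\quad\text{if }\mathbf V=\mathbf n. \tag{3}$$

## 3. The analytic Hessian spectrum

Since $[\tau,|D|]$ is bounded, (1) can be written as
$$A=|D|\tau^2+B\tau\qquad\text{with $B$ bounded on }L^2(\Gamma). \tag{4}$$
With $\phi=\tau\alpha$, the quadratic form of $A$ is
$$q(\alpha)=\langle|D|\phi,\phi\rangle+\langle R\phi,\phi\rangle+\int_\Gamma W|\phi|^2\,ds,\qquad W=\frac{\rho}{2\tau}. \tag{5}$$
The last two terms are $O(\|\alpha\|^2)$. Thus $q$ is closed and bounded below on $X=\{\alpha\in L^2:\tau\alpha\in H^{1/2}\}$. By Rellich's theorem, multiplication by $\tau$ is compact from $X$ to $L^2$.

### 3.1. The continuous spectrum

**Theorem 2.** *The Hessian is essentially self-adjoint on $C^\infty(\Gamma)$ and bounded below. Its essential and absolutely continuous spectra both equal $[0,\infty)$, and it has no singular continuous spectrum. If $-\eta$ is not in the spectrum, there is no $\epsilon>0$ for which $(H+\eta)^{-1}$ maps $L^2$ into $H^\epsilon(\Gamma)$.*

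*Proof.* By (4) and Friedrichs' lemma, the commutators of $A$ with mollifiers tend strongly to zero. So $C^\infty$ is a core of the maximal operator, which proves essential self-adjointness. The operator of the closed form $q$ is a self-adjoint extension, and hence is the closure.

*Essential spectrum.* The last two terms of (5) equal $\langle R\tau\alpha+\rho\alpha/2,\tau\alpha\rangle$, a compact form on $X$. The first term is nonnegative. By Weyl's theorem the essential spectrum lies in $[0,\infty)$.

Conversely, fix $\lambda>0$ and a normalized $\chi\in C_c^\infty(\mathbb R)$. For small $d>0$ put
$$k=\frac{\lambda}{\tau(s_1+d)^2},\qquad \delta=d^{3/2},\qquad \alpha_d=\delta^{-1/2}\chi\Big(\frac{s-s_1-d}{\delta}\Big)e^{iks}.$$
Since $\big||\omega|-k\big|\le|\omega-k|$,
$$\|(|D|-k)\tau^2\alpha_d\|\le\|(-i\partial_s-k)\tau^2\alpha_d\|=O(d^2/\delta).$$
Also $\|(k\tau^2-\lambda)\alpha_d\|=O(\delta/d)$ and $\|\tau\alpha_d\|=O(d)$. By (4), $(A-\lambda)\alpha_d\to0$. The unit vectors $\alpha_d$ tend weakly to zero, so $\lambda$ is in the essential spectrum.

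In particular, no resolvent is compact. The last assertion of the theorem follows from the closed graph theorem and Rellich's theorem.

*Absolute continuity.* We use Mourre's theorem in the following form [1, Ch. 7]. Let $A$ be bounded below, let $U_\sigma$ be a strongly continuous unitary group, and suppose that the resolvent of $A_\sigma=U_\sigma^*AU_\sigma$ is $C^2$ in $\sigma$ in operator norm. Let $E$ be the spectral projection of a bounded open interval $I$, and suppose that
$$-E\,\partial_\sigma A_\sigma|_{\sigma=0}\,E\ge cE+\text{a compact operator},\qquad c>0. \tag{6}$$
Then $I$ contains no singular continuous spectrum, and the eigenvalues in $I$, counted with multiplicity, are locally finite.

Let $\Phi_\sigma$ be the flow on $\Gamma$ of the vector field $\tau\tau'/(\tau^2+\tau'^2)$. It fixes each $s_j$, with $\Phi_\sigma'(s_j)=e^\sigma$. Put $U_\sigma\alpha=(\Phi_\sigma')^{1/2}\,\alpha\circ\Phi_\sigma$.

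Because the zeros are simple, $U_\sigma^*\tau U_\sigma=\tau\circ\Phi_{-\sigma}$ equals $\tau$ times a smooth positive function, whose value at $s_j$ is $e^{-\sigma}$. By coordinate invariance of the pseudo-differential calculus, $U_\sigma^*(|D|+R)U_\sigma$ equals $(\Phi_\sigma'\circ\Phi_{-\sigma})|D|$ plus a smooth family of order zero. Inserting both facts in (1) gives
$$A_\sigma=k_\sigma A+\tau B_\sigma,\qquad k_\sigma(s_j)=e^{-\sigma}.$$
Here $k_\sigma(s)$ is smooth and positive, and $B_\sigma$ is a norm-smooth family of bounded operators.

The identity extends from the core $C^\infty$ to the domain of $A$, so the resolvent of $A_\sigma$ is norm-smooth. The function $1+\partial_\sigma k_\sigma|_{\sigma=0}$ vanishes at every $s_j$, and hence equals $\tau\tilde k$ with $\tilde k$ smooth. It follows that
$$-\partial_\sigma A_\sigma|_{\sigma=0}=A-\tau\big(\tilde kA+\partial_\sigma B_\sigma|_{\sigma=0}\big).$$
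The operator $E\tau=(\tau E)^*$ is compact, so (6) holds whenever $c=\inf I>0$. Thus $(0,\infty)$ carries no singular continuous spectrum and only locally finitely many eigenvalues. As it lies in the spectrum, it lies in the absolutely continuous spectrum. ∎

### 3.2. The negative eigenvalues

Let $\mathcal N(\eta)$ be the number of eigenvalues of $H$ below $-\eta$, with multiplicity. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. From now on all functions may be taken real.

**Theorem 3.** *As $\eta\downarrow0$,*
$$\mathcal N(\eta)=\gamma\log(1/\eta)+O(1).$$
*If $\gamma=0$, there are finitely many negative eigenvalues. If $\gamma>0$, there are infinitely many, and in increasing order they satisfy $ce^{-n/\gamma}\le-\lambda_n\le Ce^{-n/\gamma}$ with constants $c,C>0$.*

*Proof.* The factor $4\mu$ only affects the remainder, so we estimate the index of $q+\eta\|\cdot\|^2$.

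*Step 1: localization.* The quantity $\langle|D|\phi,\phi\rangle$ is the least value of $\int|\nabla u|^2$ among extensions $u$ of $\phi$ to the flat half-cylinder $\Gamma\times(0,\infty)$. It is attained by the bounded harmonic extension.

Near $s_j$ write $x=s-s_j$ and $g=g_j$. There is a constant $K$ with
$$|W-g/x|+\|R\|\le K\qquad\text{for small }|x|. \tag{7}$$
Around the points $(s_j,0)$ take disjoint half-discs of a small radius $r_0<1$, to be fixed below. In each, use the coordinates $(x,y)=r_0e^{-z}(\cos\vartheta,\sin\vartheta)$. A half-annulus $\ell<r<r_0$ becomes the rectangle $(0,T)\times(0,\pi)$ with $T=\log(r_0/\ell)$. Conformal invariance gives
$$\int_{\ell<r<r_0}|\nabla u|^2+\int_{\ell<|x|<r_0}\frac gx\,\phi^2\,dx=\int_0^T\Big(\int_0^\pi u_z^2\,d\vartheta+\mathfrak t(u)\Big)dz=:\mathcal E(u),$$
where
$$\mathfrak t(u)=\int_0^\pi u_\vartheta^2\,d\vartheta+g\big(u(0)^2-u(\pi)^2\big)=\int_0^\pi\big(u_\vartheta^2-2guu_\vartheta\big)\,d\vartheta .$$

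The form $\mathfrak t$ belongs to $-\partial_\vartheta^2$ with the condition $u_\vartheta=gu$ at both ends, as in [4, 10, 11]. It has the normalized eigenfunction $e_0\propto e^{g\vartheta}$ with eigenvalue $-g^2$. For every other eigenfunction, $u_\vartheta-gu$ is a Dirichlet eigenfunction, so the remaining eigenvalues are at least $1$.

Write $u=f(z)e_0+u^\perp$ with $u^\perp\perp e_0$. Then $\mathfrak t(u)=-g^2f^2+\mathfrak t(u^\perp)$, and $\mathfrak t(u^\perp)$ controls the squared $H^1(0,\pi)$ norm of $u^\perp$. Hence
$$u(z,0)^2+u(z,\pi)^2\le C_0\big(f^2+\mathfrak t(u^\perp)\big). \tag{8}$$
We fix $r_0$ so that (7) holds for $|x|<r_0$ and $KC_0r_0\le1$, for every $j$.

*Step 2: upper bound.* Let $u$ be the harmonic extension of $\phi$. Then
$$q(\alpha)+\eta\|\alpha\|^2\ge\int_{\Gamma\times(0,1)}|\nabla u|^2+\int_\Gamma\Big(W-\|R\|+\frac\eta{\tau^2}\Big)\phi^2\,ds .$$
Split the right side into the cores $r<\ell$, the half-annuli, and the rest. The index is at most the sum of the indices on the $H^1$ spaces of these pieces.

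Take $\ell=c\eta$ with $c$ small and fixed. Then $\eta/\tau^2\ge|W|+\|R\|$ for $|x|<\ell$, so the cores contribute nonnegative forms. On the other pieces we discard the term containing $\eta$.

The piece outside the half-discs is a fixed Lipschitz domain with a bounded boundary potential. Its index is finite, because the trace map is compact.

On a half-annulus, $|dx|=r_0e^{-z}dz$ along the wall. By (7) and (8), its contribution is at least
$$\mathcal E(u)-Kr_0\int_0^Te^{-z}\big(u(z,0)^2+u(z,\pi)^2\big)dz\ \ge\ \int_0^T\big(f'^2-(g^2+e^{-z})f^2\big)dz .$$
By Sturm's theorems, the index of the last form differs by $O(1)$ from the number of zeros in $[0,T]$ of any nontrivial real solution of $f''+(g^2+e^{-z})f=0$. One such solution is the real part of the Bessel function
$$J_{2ig}(2e^{-z/2})=c_g\,e^{-igz}\big(1+O(e^{-z})\big),\qquad c_g\ne0,\quad c_0=1 .$$
The expansion may be differentiated, so there are $|g|T/\pi+O(1)$ zeros, also when $g=0$. Summing over $j$ gives the upper bound.

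*Step 3: lower bound.* Take $\ell=\eta$. Let $u$ be Lipschitz, supported in one half-annulus and zero on its circular sides, with boundary values $\tau\alpha$. The Dirichlet principle, (7) and $\ell/r=e^{z-T}$ give
$$q(\alpha)+\ell\|\alpha\|^2\le\mathcal E(u)+C\int_0^Tw(z)\big(u(z,0)^2+u(z,\pi)^2\big)dz,\qquad w=e^{-z}+e^{z-T}. \tag{9}$$
For a sum of such functions at different stagnation points, the same argument bounds the left side by the sum of the right sides. It therefore suffices to treat one point with $g\ne0$.

For a large constant $T_0$ put
$$n=\Big\lfloor\frac{|g|}\pi(T-2T_0-4)\Big\rfloor,\qquad \delta_k=\min(k,n+1-k)^{-2}\quad(1\le k\le n).$$
Starting at $z=T_0$, place consecutive intervals $I_k$ of length $\pi/|g|+\delta_k$. They fit into $[T_0,T-T_0]$, because $\sum\delta_k<4$. The distance of $I_k$ from $\{0,T\}$ is at least $T_0+\min(k-1,n-k)\pi/|g|$. Hence
$$w\le Ce^{-T_0}\delta_k\quad\text{on }I_k, \tag{10}$$
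with $C$ independent of $k$, $T$ and $T_0$.

Let $f_k$ be the sine half-wave of height one on $I_k$, and let $u=\sum c_kf_ke_0$. Then
$$\mathcal E(u)=\sum_kc_k^2\,\frac{|I_k|}2\Big(\frac{\pi^2}{|I_k|^2}-g^2\Big)\le-\frac{g^2}2\sum_k\delta_kc_k^2. \tag{11}$$
By (10), the last term of (9) is at most $Ce^{-T_0}\sum\delta_kc_k^2$. For large fixed $T_0$, the right side of (9) is thus negative for every nonzero coefficient vector. This gives $n=|g|T/\pi-O(1)$ negative directions.

The bounds on $\lambda_n$ follow by inverting the counting formula. ∎

The two theorems reveal the following properties of the Hessian.

I. For normal displacements, the negative spectrum is finite if and only if every dividing streamline is perpendicular to the wall.

II. For general $\mathbf V$, it is finite if and only if $\mathbf V\cdot\nabla\zeta=0$ at every stagnation point. Moving the nodes there along the line of zero vorticity therefore removes all but finitely many negative eigenvalues, and no other direction does.

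III. The symbol predicts the count correctly. Indeed, the area of $\{(s,\omega):\beta_1+\beta_2|\omega|<-\eta\}$, divided by $2\pi$, is $\frac1\pi\int(-W-\eta/\beta_2)_+\,ds=\gamma\log(1/\eta)+O(1)$.

## 4. The discrete Hessian spectrum

Take $N$ equally spaced nodes $\xi_k$ on $\Gamma$ with spacing $h$. Let $\varphi_k$ be the piecewise linear hat functions and $S_h$ their span. We discretize the design and keep the flow exact, so the Hessian matrix is $\mathbf H_{kl}=\langle H\varphi_l,\varphi_k\rangle$. The stagnation points need not be nodes.

**Theorem 4.** *The matrix $\mathbf H$ has $\gamma\log N+O(1)$ negative eigenvalues.*

*Proof.* We need the index of $q$ on $S_h$. The functions vanishing within distance $h$ of every $s_j$ form a subspace of codimension at most $4m$. On it, repeat Step 2 with $\eta=0$ and $\ell=h$. The cores are now nonnegative because $\phi$ vanishes there. This proves the upper bound.

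For the lower bound, use Step 3 with $\ell=h$. Let $\tau\alpha_k$ be the boundary value of $f_ke_0$, and put $r_k=r_0e^{-\inf I_k}$. On the support of $\alpha_k$, both $|x|$ and $|\tau|$ are comparable to $r_k$. By (10),
$$\varepsilon_k:=h/r_k\le Ce^{-T_0}\delta_k .$$
The function $\alpha_k$ is Lipschitz with $|\alpha_k'|\le Cr_k^{-2}$. Away from four kinks it satisfies $|\alpha_k''|\le Cr_k^{-3}$.

Let $\alpha_k^h\in S_h$ be its nodal interpolant, and regard $d_k=\tau(\alpha_k^h-\alpha_k)$ as a function of $z$ on the two sides $\vartheta=0,\pi$. The elementary interpolation bounds give
$$|d_k|+|\partial_zd_k|\le\begin{cases}C\varepsilon_k&\text{on elements without a kink,}\\ C&\text{on elements with a kink.}\end{cases}$$
The latter elements have total $z$-length at most $C\varepsilon_k$. Extending $d_k$ linearly in $\vartheta$ therefore gives a function $\tilde d_k$ on the rectangle with
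$$\|\tilde d_k\|_{W^{1,\infty}}\le C,\qquad \|\tilde d_k\|_{W^{1,1}}\le C\varepsilon_k .$$

The function $u_k=f_ke_0+\tilde d_k$ extends $\tau\alpha_k^h$. It is supported within $z$-distance $C\varepsilon_k$ of $I_k$, so for large $T_0$ it overlaps only $u_{k\pm1}$. The integrand of $\mathcal E$ is a quadratic form in $(u,\nabla u)$ with constant coefficients. Pairing the $W^{1,1}$ and $W^{1,\infty}$ bounds yields
$$\Big|\mathcal E\Big(\sum c_ku_k\Big)-\mathcal E\Big(\sum c_kf_ke_0\Big)\Big|\le C\sum\varepsilon_kc_k^2 .$$
With (9)–(11) we obtain
$$q\Big(\sum c_k\alpha_k^h\Big)\le\Big(-\frac{g^2}2+Ce^{-T_0}\Big)\sum\delta_kc_k^2 .$$
For large fixed $T_0$ the right side is negative definite, which also shows that the $\alpha_k^h$ are independent. The contributions of different stagnation points add as in Step 3. ∎

## 5. Construction of a mesh-independent smoother

The experiments in [9] favor a spatially varying smoothing parameter over a constant one. The degeneracy behind Theorem 2 makes this advantage provable, for a parameter chosen differently from [9], namely proportional to $\beta_2^2$.

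Fix $\eta$ so that the spectrum of $H+\eta$ is positive. Define the periodic tridiagonal matrices
$$\mathbf M_{kl}=\int\varphi_k\varphi_l\,ds,\qquad \mathbf K_{kl}=\int\beta_2^2\,\varphi_k'\varphi_l'\,ds,$$
and put $\mathbf H_\eta=\mathbf H+\eta\mathbf M$. As approximate inverse we take a sum of $J$ local smoothers,
$$\mathbf C_J=\sum_{i=1}^Jy_i\,(y_i^2\mathbf M+\mathbf K)^{-1},\qquad y_i=N^{(2i-1)/(2J)} .$$
Applying it costs $O(JN)$ operations. Below, $\operatorname{cond}$ is the ratio of the largest to the smallest eigenvalue.

**Theorem 5.** *There are constants $c,C>0$ such that for all large $N$:*

*(a) Every symmetric positive definite matrix $\mathbf B$ with constant diagonal satisfies $\operatorname{cond}(\mathbf B^{-1}\mathbf H_\eta)\ge cN$.*

*(b) For $1\le J\le\log_2N$, one has $\operatorname{cond}(\mathbf C_J\mathbf H_\eta)\le CN^{1/(2J)}$.*

Part (a) covers Sobolev smoothing with any constant parameter, even a mesh-dependent one, and every positive Fourier multiplier. By part (b), one local smoother gives $O(\sqrt N)$, and $\lfloor\log_2N\rfloor$ of them give a mesh-independent bound.

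*Proof.* (a) By (4), $(\mathbf H_\eta)_{kk}=\beta_2(\xi_k)\langle|D|\varphi_k,\varphi_k\rangle+O(h)$. By scaling, the scalar product lies between two positive constants. So the diagonal entry is $O(h)$ next to a stagnation point, and is bounded below next to a maximum of $\beta_2$. Compare the Rayleigh quotients of these two coordinate vectors.

(b) By (4) and the invertibility of $H+\eta$,
$$\|(H+\eta)\alpha\|^2\asymp\|\alpha\|^2+\|\beta_2\alpha'\|^2\qquad\text{on the core }H^1(\Gamma). \tag{12}$$
Let $Z_h$ be the positive operator on $S_h\subset L^2$ for which $\|Z_h\alpha\|^2$ equals the right side.

Let $\Pi:L^2\to S_h$ be the Scott–Zhang projection defined by integrals over elements [17]. It is uniformly bounded on $L^2$. On an element $e$ with patch $\tilde e$,
$$\|(\Pi\alpha)'\|_{L^2(e)}\le C\min\big(\|\alpha'\|_{L^2(\tilde e)},\,h^{-1}\|\alpha\|_{L^2(\tilde e)}\big).$$
Since $\max_e\beta_2\le\min_{\tilde e}\beta_2+Ch$, this and (12) give $\|Z_h\Pi\alpha\|\le C\|(H+\eta)\alpha\|$.

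The Heinz–Kato inequality [12] states the following for positive self-adjoint $S_1,S_2$ and bounded $Q$. If $\|S_2Qx\|\le C\|S_1x\|$ on the domain of $S_1$, then $\|S_2^{1/2}Qx\|^2\le C\|Q\|\,\|S_1^{1/2}x\|^2$. Applying it to $\Pi$ and to the inclusion $S_h\subset L^2$ gives
$$\langle(H+\eta)\alpha,\alpha\rangle\asymp\langle Z_h\alpha,\alpha\rangle\qquad\text{on }S_h,\text{ uniformly in }h.$$

We may thus replace $\mathbf H_\eta$ by the Galerkin matrix of $Z_h$. The eigenvalues $x$ of $Z_h$ lie in $[1,CN]$, and the preconditioned eigenvalues are
$$\sum_{i=1}^J\frac{xy_i}{y_i^2+x^2-1}\asymp\sum_{i=1}^J\min\Big(\frac x{y_i},\frac{y_i}x\Big).$$
The $y_i$ form a geometric sequence with ratio $N^{1/J}\ge2$. Hence the last sum is at most $4$, and its largest term is at least $cN^{-1/(2J)}$. ∎

## 6. Results for explicit flows

Both examples use setting (E) and $\mathbf V=\mathbf n$.

### 6.1. Flow case 1: the ellipse

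Consider a centered ellipse with semi-axes $d_1\ge d_2$. Let $\nu_0$ be the angle from its major axis to $\mathbf a$, and $\nu$ the angle from $\mathbf a$ to $\mathbf n$. The support function $d=\mathbf x\cdot\mathbf n$ satisfies
$$d^2=d_1^2\cos^2(\nu+\nu_0)+d_2^2\sin^2(\nu+\nu_0).$$

The flow is classical. The measure with density $d$ on $\Gamma$ is that of a thin shell between homothetic ellipses. By Newton's chord argument, every odd kernel homogeneous of degree $-1$ integrates to zero against it at interior points. The Stokes single layer with density $\mathbf a\,d/(2|\Omega_o|)$ therefore has constant velocity and zero pressure inside. After subtracting this constant it solves (E), and the jump relation gives
$$-p\,\mathbf n+\mu\tau\,\mathbf t=\frac{d}{2|\Omega_o|}\,\mathbf a .$$

Thus $\mu\tau$ and $p$ are the same constant multiple of $d\sin\nu$ and $d\cos\nu$, respectively. There are two simple stagnation points, $\nu=0$ and $\nu=\pi$. The Stokes equations give $\mu\,\partial_{\mathbf n}\zeta=\partial_sp$, so $2g_j=\partial_\nu d/d$ at both points. Therefore
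$$\gamma=\frac{(d_1^2-d_2^2)\,|\sin\nu_0\cos\nu_0|}{\pi\,(d_1^2\cos^2\nu_0+d_2^2\sin^2\nu_0)} .$$

The Hessian has infinitely many negative eigenvalues unless the ellipse is a circle or the force is parallel to an axis. By continuity of $\gamma$, this persists under small smooth perturbations of the body. The growth can be slow: $d_1=2d_2$ and $\nu_0=\pi/4$ give $\gamma=3/(5\pi)\approx0.19$. However, the maximum over $\nu_0$ is $(d_1^2-d_2^2)/(2\pi d_1d_2)$, which is unbounded for slender bodies.

### 6.2. Flow case 2: the circular cylinder

The cylinder is the initial design in [9]. For the unit circle and $\mathbf a=(1,0)$, the vorticity is $\zeta=-\sin s/(2\pi\mu r)$, so $\rho=-\tau$ and $\gamma=0$. The stream function for $\phi=e^{iks}$ is $\frac12(r^{2-|k|}-r^{-|k|})e^{iks}$ if $k\ne0$, and $\log r$ if $k=0$. By (2),
$$H=2\mu\,\tau(\Lambda-1)\tau,\qquad \Lambda e^{iks}=2\max(|k|-1,0)\,e^{iks}.$$
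Functions vanishing near two points are dense in $H^{1/2}(\Gamma)$. Hence $H$ has as many negative eigenvalues as $\Lambda-1$, namely three.

We now compute the Newton step for the fixed-area optimality condition $df=\text{const}$, in the symmetric design space spanned by $\cos2ks$ for $0\le k\le M$. The step $\alpha_M$ has mean zero, and $H\alpha_M+df$ is orthogonal to all functions of mean zero in this space.

Use the basis $D_k=\sin((2k+1)s)/\sin s$. After dividing $H$ and $df$ by the same positive constant,
$$\langle HD_k,D_l\rangle=2\pi(4k-1)\delta_{kl},\qquad\langle df,D_k\rangle=\pi\delta_{k0},\qquad\langle1,D_k\rangle=2\pi .$$
Solving this diagonal system with one constraint gives
$$\alpha_M=\frac12-\frac1{2\Sigma_M}\sum_{k=0}^M\frac{D_k}{4k-1},\qquad \Sigma_M=\sum_{k=0}^M\frac1{4k-1}.$$
The sums $\Sigma_M$ increase to infinity and never vanish, since $\Sigma_{18}\approx-0.0025$ and $\Sigma_{19}\approx0.0109$.

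The slope along the step is $\langle df,\alpha_M\rangle=\pi(\Sigma_M+1)/(2\Sigma_M)$. So the exact Newton step is a descent direction for $1\le M\le18$ and an ascent direction for every $M\ge19$.

Finally, the Dirichlet kernels $D_k$ tend to $\pi(\delta_0+\delta_\pi)$ as distributions. The weights $1/((4k-1)\Sigma_M)$ sum to one, have bounded absolute sum, and each tends to zero. Consequently
$$\alpha_M\longrightarrow\frac12-\frac\pi2\,(\delta_0+\delta_\pi)\qquad\text{as distributions.}$$
In the limit, the step dilates the cylinder and restores its area by two infinitely thin notches at the stagnation points, although the body and the gradient are analytic.

## 7. Summary and Outlook

Stagnation points give the planar Stokes drag Hessian a continuous spectrum and prevent its shifted inverses from gaining regularity on $L^2$. The angles of the dividing streamlines determine the number of negative eigenvalues up to a bounded error, both for the operator and for its matrix. The same degeneracy limits every global smoother, while logarithmically many local smoothers precondition the shifted Hessian uniformly in the mesh.

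We have not excluded isolated eigenvalues embedded in the continuous spectrum, nor treated multiple zeros of the shear. Navier–Stokes flow needs a separate analysis, because the primal and adjoint shears may vanish at different points. In three dimensions, Hardy's inequality on the surface suggests that infinitely many negative eigenvalues appear only beyond a critical inclination of the dividing streamline. This remains open.
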